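# The Range of the Strong Wolfe-Powell Parameter for Descent of the Hybrid FR-WYL Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

The conjugate gradient method with coefficient $\lambda_1\beta^{\rm WYL}+\lambda_2\beta^{\rm FR}$ is studied for $\lambda_1>0$, $\lambda_2\ge0$, and $\mu=2\lambda_1+\lambda_2>1/2$. Descent is guaranteed for all strong Wolfe-Powell steps when $\sigma\le1/(2\mu)$. This bound is shown to be optimal for convex functions if and only if $\mu\ge1$. If $\mu\ge1$ and $\lambda_1+\lambda_2<2$, it is optimal already for strictly convex quadratics in two variables. In particular, so is the bound $1/4$ for the WYL method. If $\mu<1$, convexity enlarges the range by an amount independent of dimension and conditioning. For fixed $\lambda_2/\lambda_1$, the largest possible gain is $\exp(-\Theta(1/(1-\mu)))$ as $\mu\uparrow1$.

## 1. Introduction

We are concerned with the problem

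$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where $f$ has a continuous gradient $g$. Writing $f_k=f(x_k)$ and $g_k=g(x_k)$, a conjugate gradient method takes the steps

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k.\tag{1.2}$$

The Fletcher-Reeves (FR) [1] and Wei-Yao-Liu (WYL) [2] coefficients are

$$\beta_k^{\rm FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad\beta_k^{\rm WYL}=(1-\cos\theta_k)\beta_k^{\rm FR},\tag{1.3}$$

where $\theta_k$ is the angle between $g_k$ and $g_{k+1}$. The strong Wolfe-Powell (SWP) rule, with $\delta\in(0,1/2)$ and $\sigma\in(0,1)$, accepts $\alpha_k>0$ if

$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k,\qquad|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|.\tag{1.4}$$

A larger $\sigma$ makes the rule easier to satisfy, but a later direction may then point uphill.

For the FR method, Al-Baali [3] obtained descent when $\sigma<1/2$, and Liu et al. [4] included $\sigma=1/2$. Dai and Yuan [5] showed by an example that descent can fail when $\sigma>1/2$. For the WYL method, Huang et al. [6] obtained sufficient descent when $\sigma<1/4$, and Lu et al. [7] treated $\sigma=1/4$. In order to widen this range, G. Yuan [8] introduced

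$$\beta_k^H=\lambda_1\beta_k^{\rm WYL}+\lambda_2\beta_k^{\rm FR},\qquad\lambda_1,\lambda_2\ge0.\tag{1.5}$$

Put

$$\mu=2\lambda_1+\lambda_2,\qquad\nu=\lambda_1+\lambda_2,\qquad\sigma_0=\frac1{2\mu}.\tag{1.6}$$

Yuan proved sufficient descent for $\sigma<\sigma_0$, and global convergence under the usual assumptions if also $\mu\le1$. More recently, Das Gupta et al. [9] studied worst cases of conjugate gradient methods on strongly convex functions with exact line searches, where descent is automatic. Lucambio Pérez and Prudente [10] showed that FR can lose descent with $\sigma<1/2$ on a problem with two quadratic objectives.

When $\lambda_1=0$, the function $x^2/2$ already shows that $\sigma_0$ is optimal. When $\lambda_1>0$, the proofs in [6, 8] replace $\cos\theta_k$ by $-1$. They are nearly tight only if, for many successive steps, the iterate stops short of the line minimizer and yet the gradient almost reverses. This is impossible in one variable, and we know of no earlier result that decides whether it is possible on quadratics or, for general weights, on convex functions.

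For $\lambda_1>0$ and $\mu>1/2$, we prove the following about the largest range of $\sigma$ in which all SWP steps preserve descent.

1. For general smooth functions the range ends at $\sigma_0$. This part is elementary.
2. For convex functions it ends at $\sigma_0$ if and only if $\mu\ge1$.
3. If $\mu\ge1$ and $\nu<2$, it ends at $\sigma_0$ even for strictly convex quadratics in two variables. If $\mu>1$ and $\nu<2$, a bound $\kappa$ on the condition number adds $\Theta(1/\kappa)$ as $\kappa\to\infty$.
4. As $\mu\uparrow1$, the gain due to convexity lies between $\lambda_1e^{-850/(1-\mu)}$ and $e^{-c/(1-\mu)}$, where $c>0$ is an absolute constant.

Section 2 recalls the algorithm and fixes notation. The enlarged ranges are established in Section 3, the counterexamples are constructed in Section 4, and Section 5 concludes the paper.

## 2. Algorithm

The method of [8], with zero stopping tolerance, reads as follows.

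**Algorithm 2.1** (the hybrid FR-WYL method).

*Step 1.* Take $x_0\in\mathbb R^n$, and put $d_0=-g_0$, $k=0$.

*Step 2.* Stop if $g_k=0$. Otherwise, if $g_k^Td_k\ge0$, report a *breakdown*.

*Step 3.* Take any $\alpha_k>0$ satisfying (1.4).

*Step 4.* Obtain $x_{k+1}$ and $d_{k+1}$ from (1.2) and (1.5), increase $k$ by one, and return to Step 2.

From now on $\lambda_1>0$ and $\mu>1/2$, so that $\mu/2\le\nu<\mu$ and $\sigma_0<1$. Define

$$u_k=\frac{g_k}{\|g_k\|},\quad v_k=-\frac{d_k}{\|g_k\|^2},\quad a_k=\alpha_k\|g_k\|^2,\quad r_k=g_k^Tv_k,\quad\ell_k=g_{k+1}^Tv_k,\quad\tau_k=\frac{\ell_k}{r_k},$$

and

$$\rho_k=\frac{\beta_k^H}{\beta_k^{\rm FR}}=\mu-\frac{\lambda_1}2\|u_k+u_{k+1}\|^2\in[0,\mu].\tag{2.1}$$

Then $r_0=1$, $x_{k+1}=x_k-a_kv_k$, and

$$v_{k+1}=\rho_kv_k+\frac{g_{k+1}}{\|g_{k+1}\|^2},\qquad r_{k+1}=1+\rho_k\ell_k=1+\rho_k\tau_kr_k.\tag{2.2}$$

Descent means $r_k>0$, and (1.4) becomes $f_k-f_{k+1}\ge\delta a_kr_k$ and $|\tau_k|\le\sigma$. On a quadratic we have $f_k-f_{k+1}=a_kr_k(1+\tau_k)/2$, so the second condition implies the first whenever $\delta\le(1-\sigma)/2$.

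**Definition 2.2.** A value $\sigma\in(0,1)$ is *safe* for a class $\mathcal F$ if Algorithm 2.1 cannot break down for any $f\in\mathcal F$, any $x_0$, and any $\delta\in(0,1/2)$. The supremum of the safe values is denoted by $\sigma^*(\mathcal F)$.

We use the following classes:

- $\mathcal S$ consists of the functions, in any dimension, that are bounded below and have a Lipschitz gradient.
- $\mathcal C$ consists of the convex members of $\mathcal S$.
- $\mathcal C_\kappa$ consists of the $m$-strongly convex functions with $L$-Lipschitz gradient and $L/m\le\kappa$.
- $\mathcal Q$ consists of the strictly convex quadratics on $\mathbb R^2$.

The next lemma is the known argument of [3, 4, 8].

**Lemma 2.3.** *If $|\tau_k|\le\sigma_0$ for $k<T$, then $0<r_k<2$ for $k\le T$. Hence $\sigma_0$ is safe for every class.*

*Proof.* If $0<r_k<2$, then (2.2) gives $|r_{k+1}-1|\le r_k/2<1$. □

## 3. The Descent Properties for Convex Functions

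### 3.1. The Properties with a Bounded Condition Number

**Theorem 3.1.** *Every $\sigma\in(0,1)$ with $\sigma\le(2\mu-\lambda_1/(2\kappa))^{-1}$ is safe for $\mathcal C_\kappa$.*

*Proof.* Put $s=x_k-x_{k+1}$ and $y=g_k-g_{k+1}$. The standard inequalities $y^Ts\ge m\|s\|^2$ and $y^Ts\ge\|y\|^2/L$ give $y^Ts\ge\|y\|\|s\|/\sqrt\kappa$. Suppose that $\ell_k\ge0$. If $\cos\theta_k\le0$, then $\|g_k\|\le\|y\|$, and

$$\|u_k+u_{k+1}\|\ge\frac{(u_k+u_{k+1})^Ts}{\|s\|}\ge\frac{g_k^Ts}{\|g_k\|\|s\|}\ge\frac{y^Ts}{\|y\|\|s\|}\ge\frac1{\sqrt\kappa}.$$

The same lower bound is obvious if $\cos\theta_k>0$. Thus $\ell_k\ge0$ implies $\rho_k\le\mu':=\mu-\lambda_1/(2\kappa)$. Consequently, when $r_k>0$,

$$1-\mu\sigma r_k\le r_{k+1}\le1+\mu'\sigma r_k.$$

Since $\sigma\le1/(\mu+\mu')$, induction gives $0<r_k<1+\mu'/\mu$. □

### 3.2. The Properties with $\mu<1$

In this subsection $1/2<\mu<1$, $M=\lceil24/(1-\mu)\rceil$, and $N=2M$. Thus $98\le N\le49/(1-\mu)$. We show that a convex function does not allow $N$ successive steps that are nearly extremal in Lemma 2.3. The main difficulty is that the ratios $\|g_{k+1}\|/\|g_k\|$ are not bounded in advance. The first lemma deals with this; the index $j$ in its proof is chosen as in F. Riesz's rising sun lemma.

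**Lemma 3.2.** *Let $a_1,\dots,a_N>0$ satisfy $\sum_{l>M}a_l\ge\sum_{l\le M}a_l$, let $t_1,\dots,t_N\in(0,1)$, and let $\eta>0$. Suppose that*

$$\sum_{l=i}^ja_l\left[1-(1+2t_i)\mu^{l-i}\right]\le\frac{\eta}{\prod_{i<s<j}t_s}\sum_{l=i}^ja_l\qquad(1\le i<j\le N).\tag{3.1}$$

*Then $\eta>e^{-7N}$.*

*Proof.* Assume that $\eta\le e^{-7N}$, and normalize so that $\sum a_l=1$. Let $j$ maximize $\sum_{l\le j}a_l-j/(4N)$ over $0\le j\le N$. The maximum is at least $3/4$. Therefore $j>M$, and

$$\sum_{l=M+1}^ja_l\ge\frac14,\qquad\sum_{l=i}^ja_l\ge\frac{j-i+1}{4N}\quad(1\le i\le j).\tag{3.2}$$

We prove by downward induction on $i<j$ that $t_i\ge((j-i)/(8N))^2$, and that the right side of (3.1) is at most $1/(32N^2)$. The induction hypothesis gives

$$\prod_{i<s<j}t_s\ge\left(\frac{N!}{(8N)^N}\right)^2\ge(8e)^{-2N}.$$

Since $e^{-7N}(8e)^{2N}\le1/(32N^2)$, the second assertion follows.

Now put $w=j-i$. By (3.2), the indices $l\in[i+w/2,j]$ have total weight at least $w/(8N)$. For these indices, concavity gives

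$$1-\mu^{l-i}\ge1-\mu^{w/2}\ge\frac wN(1-\mu^M)\ge\frac w{2N}.$$

So (3.1) yields $w^2/(16N^2)-2t_i\le1/(32N^2)$, whence $t_i\ge w^2/(64N^2)$. This completes the induction.

Finally, average (3.1) over $i=1,\dots,M$. By (3.2), the average of the left sides is at least

$$\frac14-\frac3{M(1-\mu)}\ge\frac18>\frac1{32N^2},$$

which is a contradiction. □

**Lemma 3.3.** *Let $f$ be convex and differentiable, and let $\xi=e^{-8N}$. Then Algorithm 2.1 cannot make $N$ successive steps with nonzero gradients and*

$$|r_k-2|\le\xi,\qquad|\ell_k-1/\mu|\le\xi,\qquad\|u_k+u_{k+1}\|\le\xi.\tag{3.3}$$

*Proof.* Suppose that such steps exist, and number them $1,\dots,N$. By (2.1), $0<\rho_k\le\mu$. Put $\eta=2^{N+1}N\xi\le e^{-7N}$ and

$$t_k=\frac{\|g_{k+1}\|}{\|g_k\|+\|g_{k+1}\|},\qquad t_k'=1-t_k,\qquad\bar g_k=t_kg_k+t_k'g_{k+1}.$$

The vector $\bar g_k$ is a multiple of $u_k+u_{k+1}$, and $\bar g_k^Tv_k=t_kr_k+t_k'\ell_k$. Using (3.3) and $1<1/\mu<2$, we get

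$$\|\bar g_k\|\le\xi\min\{\|g_k\|,\|g_{k+1}\|\},\qquad2-t_k'-\xi\le\bar g_k^Tv_k\le\frac1\mu+t_k+\xi.\tag{3.4}$$

Convexity gives $a_l\ell_l\le f_l-f_{l+1}\le a_lr_l$. Fix $i<j$. For $m\in\{i,i+1\}$, the inequality $f_m-f_{j+1}\le g_m^T(x_m-x_{j+1})$ implies

$$\sum_{l=i}^ja_l(\ell_l-g_m^Tv_l)\le0,$$

because the term $l=i$ vanishes when $m=i+1$. For $m\in\{j,j+1\}$, the inequality $f_i-f_m\ge g_m^T(x_i-x_m)$ implies

$$\sum_{l=i}^ja_l(g_m^Tv_l-r_l)\le0,$$

because the term $l=j$ vanishes when $m=j$. Taking convex combinations, we obtain

$$\sum_{l=i}^ja_l(\ell_l-\bar g_i^Tv_l)\le0,\qquad\sum_{l=i}^ja_l(\bar g_j^Tv_l-r_l)\le0.\tag{3.5}$$

Let $\Pi=\prod_{i<s<j}t_s^{-1}$. Then $\|g_{i+1}\|/\|g_m\|\le\Pi$ for $i<m\le j$. Iterating (2.2) and using (3.4), we have

$$\bar g_i^Tv_l\le\mu^{l-i}(1/\mu+t_i)+N\xi\Pi\qquad(i\le l\le j).$$

Hence $\ell_l-\bar g_i^Tv_l\ge1-(1+2t_i)\mu^{l-i}-\eta\Pi$. The first inequality of (3.5) now shows that $(a_k,t_k)$ satisfies (3.1).

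Next let $\Pi'=\prod_{i<s<j}(t_s')^{-1}$. We claim that

$$\sum_{l=i}^ja_l\left[1-(1+2t_j')\mu^{j-l}\right]\le\eta\Pi'\sum_{l=i}^ja_l.\tag{3.6}$$

This is trivial if $\eta\Pi'\ge1$, so assume the opposite. We have $\|g_j\|/\|g_m\|\le\Pi'$ for $i<m\le j$. Thus (2.2) and (3.4) give

$$\rho_l\cdots\rho_{j-1}\,\bar g_j^Tv_l\ge2-t_j'-N\xi\Pi'>0\qquad(i\le l\le j).$$

With $z=\mu^{j-l}\in[2^{-N},1]$, it follows that

$$\bar g_j^Tv_l-r_l\ge\frac{2-t_j'}z-2-\eta\Pi'\ge1-(1+2t_j')z-\eta\Pi'.$$

The last inequality is affine in $t_j'$, and at $t_j'=0$ and $t_j'=1$ it reads $2/z+z\ge3$ and $1/z+3z\ge3$. The second inequality of (3.5) now proves (3.6).

By (3.6), the sequence $(a_k,t_k')$, read in reverse order, also satisfies (3.1). In one of the two orders, the last $M$ terms carry at least half of $\sum a_k$. This contradicts Lemma 3.2. □

**Theorem 3.4.** *Let $1/2<\mu<1$ and $\Delta_0=\lambda_1e^{-850/(1-\mu)}$. Let $f$ be convex and differentiable on $\mathbb R^n$, and let $\sigma\in(0,1)$ satisfy $\sigma\le\sigma_0+\Delta_0$. Then every direction generated by Algorithm 2.1 satisfies*

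$$g_k^Td_k\le-\Delta_0\|g_k\|^2.\tag{3.7}$$

*Proof.* Put $\Delta=\lambda_1e^{-17N}\ge2\Delta_0$, $\bar\sigma=(1+\Delta)\sigma_0\ge\sigma$, and $\bar r=2/(1-\Delta)$. Then $\bar r=1+\mu\bar\sigma\bar r$. If $0<r_k<2-4\Delta$, then

$$r_{k+1}\ge1-(1+\Delta)(1-2\Delta)\ge\Delta.$$

So it suffices to exclude a first index $T$ with $r_T\ge2-4\Delta$.

Suppose that $T$ exists, and put $D_k=\bar r-r_k$. Then $D_0\ge1$ and $D_T\le7\Delta$. By (2.2), $D_{k+1}\ge\mu\bar\sigma D_k\ge D_k/2>0$ for $k<T$. Hence $T\ge N$, and

$$0<D_k\le\omega:=7\cdot2^N\Delta\le\lambda_1\xi^2/4\qquad(T-N\le k\le T).$$

For $T-N\le k<T$ we have $\rho_k\ell_k=\bar r-1-D_{k+1}\ge1/2$, so $\ell_k\ge1/2$. Also $\mu\ell_k\le\mu\bar\sigma\bar r=\bar r-1$. Thus both terms on the left of

$$(\bar r-1-\mu\ell_k)+(\mu-\rho_k)\ell_k=D_{k+1}$$

lie in $[0,\omega]$. Since $0\le\bar r-2\le\omega$, we conclude that

$$|r_k-2|\le\omega,\qquad|\ell_k-1/\mu|\le2\omega,\qquad\mu-\rho_k\le2\omega.$$

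By (2.1), these $N$ steps satisfy (3.3), contrary to Lemma 3.3. □

## 4. Counterexamples

Throughout this section $n=2$, $g_k=(\gamma_k,z_k)$, and $v_k=(V_k,w_k)$.

### 4.1. General Smooth Functions

We first prescribe the iterates and fit a function afterwards, following the idea of Powell [11]. The convex fit is the usual maximum of tangent models; see [12].

**Theorem 4.1.** *Let $\sigma\in(\sigma_0,1)$ and $\delta\in(0,1/2)$. There is a $C^\infty$ function on $\mathbb R^2$, with Lipschitz gradient and bounded level sets, on which Algorithm 2.1 can break down. If $\nu\ge1$, it can be chosen strongly convex.*

*Proof.* Let $\hat r_0=1$, $\hat r_1=1+\nu\sigma_0$, and $\hat r_{k+1}=1+\hat r_k/2$ for $k\ge1$. Since $\hat r_k\to2$, there is $T\ge1$ with $\mu\sigma\hat r_T>1$. Take $g_0=(1,0)$ and $z_k=(-R)^k$ for $1\le k\le T+1$. Determine $\gamma_{k+1}$ by requiring $\tau_k=\sigma_0$ for $k<T$ and $\tau_T=-\sigma$.

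Let $R\to\infty$, and put $\hat V_0=1$ and $\hat V_k=\nu\mu^{k-1}$ for $k\ge1$. If $v_k\to(\hat V_k,0)$ and $r_k\to\hat r_k$, then

$$\gamma_{k+1}=(\tau_kr_k-z_{k+1}w_k)/V_k=o(R^{k+1}).$$

Induction with (2.2) therefore shows that these limits hold for all $k\le T$, that $\rho_0\to\nu$, and that $\rho_k\to\mu$ for $k\ge1$. Moreover,

$$r_{T+1}\to1-\mu\sigma\hat r_T<0,\qquad g_j^Tv_k\to\hat r_j\hat V_k/\hat V_j\quad(j\le k\le T).\tag{4.1}$$

Choose $\phi\in(2\delta,1)$, with $\phi>1/\mu$ if $\nu\ge1$, and fix a large $R$. For $S>0$ define $x_0=0$, $f_0=0$, and

$$x_{k+1}=x_k-S^kv_k,\qquad f_{k+1}=f_k-S^k\phi.$$

These data satisfy (1.4), since $r_k<2$. The points are distinct, since $V_k>0$. So the values and gradients can be fitted by adding bump functions to $\|x\|^2$.

Suppose now that $\nu\ge1$. The limits of $g_j^Tv_k$ in (4.1) are then at least $1$, so $f_i-f_j-g_j^T(x_i-x_j)>0$ for $i>j$. For $i<j$, this expression is a polynomial in $S$ with leading coefficient $\phi-\ell_{j-1}>\phi-1/\mu>0$. Hence it is positive for large $S$. For small $m>0$, the function

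$$\max_j\left\{f_j+g_j^T(x-x_j)+\tfrac m2\|x-x_j\|^2\right\}$$

therefore fits the data. It is the sum of $m\|x\|^2/2$ and a convex polyhedral function that is affine near each $x_j$. Convolving the latter with a smooth symmetric probability density of small support completes the construction. □

### 4.2. Quadratic Functions with $\mu>1$

On a fixed quadratic the gradients can no longer be prescribed, and only one number is free at each step. Let $\epsilon=1/\kappa$ and

$$F_\kappa(x)=\tfrac12x^T\operatorname{diag}(\epsilon,1)\,x.$$

We describe the state and the step by

$$p_k=\gamma_kV_k,\qquad q_k=z_kw_k,\qquad b_k=\epsilon V_k^2/w_k^2,\qquad y_k=-z_{k+1}w_k.\tag{4.2}$$

Since $y_k=a_kw_k^2-q_k$, every $y_k>-q_k$ corresponds to a positive step. Furthermore,

$$r_k=p_k+q_k,\qquad\gamma_{k+1}V_k=p_k-b_k(q_k+y_k),\qquad\ell_k=\gamma_{k+1}V_k-y_k.\tag{4.3}$$

The triple $(p_k,q_k,b_k)$ determines $(g_k,v_k)$ up to coordinate reflections and the scaling $(g,v)\mapsto(tg,v/t)$. These operations commute with the iteration. So, for fixed $\epsilon$, the next triple is a continuous function of the current triple and $y_k$ wherever it is defined.

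**Lemma 4.2.** *Let $p_k,q_k$ be bounded, and let $b_k,y_k$ lie in a compact subset of $(0,\infty)$. Then, uniformly as $\epsilon\to0$, we have $\gamma_{k+1}/z_{k+1}=O(\sqrt\epsilon)$. If $q_k$ is bounded below by a positive constant, then $\rho_k=\mu+O(\epsilon)$. If $\rho_ky_k$ stays away from $1$, then*

$$\begin{aligned}p_{k+1}&=\rho_k\,[p_k-b_k(q_k+y_k)]+O(\epsilon),\\q_{k+1}&=1-\rho_ky_k+O(\epsilon),\\b_{k+1}&=b_k\left(\frac{\rho_ky_k}{1-\rho_ky_k}\right)^2+O(\epsilon).\end{aligned}\tag{4.4}$$

*Proof.* We have $|w_k/V_k|=\sqrt{\epsilon/b_k}$, so the first assertion follows from (4.2) and (4.3). If $q_k$ is bounded below by a positive constant, then also $\gamma_k/z_k=O(\sqrt\epsilon)$ and $z_kz_{k+1}<0$. Thus $\|u_k+u_{k+1}\|^2=O(\epsilon)$, which gives the second assertion. Finally, (2.2) yields

$$V_{k+1}/V_k=\rho_k+O(\epsilon),\qquad w_{k+1}/w_k=\rho_k-1/y_k+O(\epsilon),$$

and (4.4) follows. □

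Put $h=(\mu+1)/(2(\mu-1))$. With $\epsilon=0$, $\rho_k=\mu$, and $y_k=1/(2\mu)$, each state $(hb,1/2,b)$ is a fixed point of (4.4). We will reach this line of fixed points in two steps, and then move slowly along it until $r=hb+1/2$ is close to $2$.

**Lemma 4.3.** *Let $\mu>1$ and $\nu<2$. There are $b_*$ with $5/6<hb_*+1/2<3/2$ and an open neighborhood $U$ of $(hb_*,1/2,b_*)$ with the following property. For all small $\epsilon$, every state in $U$ is reached from some $x_0$ by two descent steps with $|\tau_0|,|\tau_1|<\sigma_0$.*

*Proof.* Take $g_0=(1,\epsilon^{3/2}s)$ and $\alpha_0=(1+t)/\epsilon$, where $s>0$ and $0<t<\sigma_0$. Then $g_1=(-t,-\sqrt\epsilon\,s(1+t-\epsilon))$. As $\epsilon\to0$, we get $\tau_0\to-t$, $\rho_0\to\mu$, and

$$(p_1,q_1,b_1)\to(P,0,B),\qquad P=1-\mu t,\quad B=\left(\frac{t(1-\mu t)}{s(1+t)}\right)^2.$$

We may use $P\in(1/2,1)$ and $B>0$ as parameters in place of $t$ and $s$.

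Take $y_1=Y\in(0,1/\nu)$. In the limit $g_1$ is horizontal and, by Lemma 4.2, $g_2$ is vertical. Hence $\rho_1\to\nu$. Locally uniformly in $(P,B,Y)$, we obtain $\tau_1\to1-(1+B)Y/P$ and

$$(p_2,q_2,b_2)\to\Psi(P,B,Y):=\left(\nu(P-BY),\ 1-\nu Y,\ \frac{B\nu^2Y^2}{(1-\nu Y)^2}\right).$$

Solving in turn for $Y$, $B$, and $P$ shows that $\Psi$ is a homeomorphism onto an open set.

Since $\mu/2\le\nu<2$, there is $\zeta$ with

$$\max\{\nu/2,\ \mu/(\mu+2)\}<\zeta<\min\{\nu,1\}.$$

Put $b_*=\zeta(\mu-1)/\mu$. Then $hb_*=\zeta(\mu+1)/(2\mu)\in(1/3,1)$ and

$$\Psi(\zeta/\nu,\ b_*,\ 1/(2\nu))=(hb_*,1/2,b_*).$$

At this point the limit of $\tau_1$ is $(\mu+1)/(2\mu)-1/(2\zeta)$, which lies in $(-\sigma_0,\sigma_0)$.

Let $\Phi_\epsilon$ be $\Psi^{-1}$ followed by the exact two-step map. On a small closed ball about $(hb_*,1/2,b_*)$, it is continuous and tends uniformly to the identity. Let $U$ be the concentric open ball of half the radius. For small $\epsilon$ and any $Z\in U$, Brouwer's fixed point theorem applied to $X\mapsto Z+X-\Phi_\epsilon(X)$ gives a solution of $\Phi_\epsilon(X)=Z$. □

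**Theorem 4.4.** *Let $\mu>1$ and $\nu<2$. There are constants $C,\kappa_0$, depending only on $\lambda_1,\lambda_2$, with the following property. If*

$$\kappa\ge\kappa_0,\qquad\sigma_0+C/\kappa\le\sigma<1,\qquad\delta\le(1-\sigma)/2,$$

*then, for some initial point and some SWP steps, Algorithm 2.1 applied to $F_\kappa$ produces an ascent direction within $O(\log\kappa)$ iterations.*

*Proof.* We restart the numbering after the two steps of Lemma 4.3.

First we construct an orbit of the limiting system. Let $b_\infty=3/(2h)>b_*$. For small $\omega>0$ put $s_k=(1-\omega)^k$ and $\hat b_k=b_\infty-(b_\infty-b_*)s_k$ for $k\ge-1$. For $k\ge0$ define

$$\hat q_k=\frac1{1+(\hat b_k/\hat b_{k-1})^{1/2}},\qquad\hat y_k=\frac{1-\hat q_{k+1}}\mu,\qquad\hat p_k=\sum_{j\ge k}\mu^{k-j}\,\hat b_j(\hat q_j+\hat y_j).$$

The series converges because $\mu>1$. These sequences satisfy (4.4) with $\rho_k=\mu$ and without error terms. Since $|\hat b_j-\hat b_k|=O((j-k)\omega s_k)$ for $j\ge k$, we have, uniformly in $k$,

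$$\hat q_k=\tfrac12+O(\omega s_k),\qquad\hat y_k=\tfrac1{2\mu}+O(\omega s_k),\qquad\hat p_k=h\hat b_k+O(\omega s_k).$$

Thus $\hat r_k:=\hat p_k+\hat q_k=2-(E+O(\omega))s_k$, where $E=3/2-hb_*\in(1/2,7/6)$.

Fix $\omega$ so small that $(\hat p_0,\hat q_0,\hat b_0)\in U$, that all $(\hat p_k,\hat q_k,\hat b_k,\hat y_k)$ lie in a compact subset of $(0,\infty)^3\times(0,1/\mu)$, and that

$$2/3<\hat r_k<2,\qquad2-\hat r_{k+1}\ge(2-\hat r_k)/2.$$

The last two conditions imply

$$|\hat r_{k+1}-1|\le\hat r_k/2\qquad(k\ge0).\tag{4.5}$$

Next we follow this orbit with the true iteration. Start from $(\hat p_0+t,\hat q_0,\hat b_0)$, where $|t|\le H\epsilon$ and $H$ is fixed below. Choose $y_k\in(0,1/\mu)$ by

$$\frac{\mu y_k}{1-\mu y_k}=\left(\frac{\hat b_{k+1}}{b_k}\right)^{1/2}.\tag{4.6}$$

Apply Lemma 4.2 on a fixed small compact neighborhood of the limiting orbit. There $\rho_k=\mu+O(\epsilon)$, and (4.6) gives $b_{k+1}=\hat b_{k+1}+O(\epsilon)$ regardless of earlier errors. Hence $y_k=\hat y_k+O(\epsilon)$ and $q_k=\hat q_k+O(\epsilon)$, and so

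$$|(p_{k+1}-\hat p_{k+1})-\mu(p_k-\hat p_k)|\le C_1\epsilon.\tag{4.7}$$

The constants do not depend on $k$ or $H$. Take $H=C_1/(\mu-1)$. For small $\epsilon$, these estimates apply as long as $|p_k-\hat p_k|\le H\epsilon$.

If $p_k-\hat p_k=\pm H\epsilon$, then (4.7) gives $\pm(p_{k+1}-\hat p_{k+1})\ge H\epsilon$. By continuity, there are therefore nested closed intervals $I_k$ such that $t\mapsto p_k-\hat p_k$ maps $I_k$ onto $[-H\epsilon,H\epsilon]$. Take $t\in\bigcap I_k$. The corresponding initial state lies in $U$, so it is reachable by Lemma 4.3. Along its orbit $r_k=\hat r_k+O(\epsilon)>0$, and (4.5) gives, uniformly in $k$,

$$|\tau_k|=\frac{|r_{k+1}-1|}{\rho_kr_k}\le\sigma_0+O(\epsilon).$$

Finally, choose $T=O(\log\kappa)$ with $\hat r_T\ge2-\epsilon$, and replace step $T$ by the step with $\tau_T=-\sigma$. The replaced step had $\tau_T>0$. By (4.3), the new $y_T$ is larger than the old one and is bounded uniformly in $\sigma$. Thus $\rho_T=\mu+O(\epsilon)$ still holds, and

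$$r_{T+1}=1-\sigma(2\mu+O(\epsilon)).$$

If $C$ is large enough, all the steps satisfy (1.4) and $r_{T+1}<0$. □

### 4.3. Quadratic Functions with $\mu$ Equal or Close to One

The preceding construction needs $\mu>1$. For $\mu\le1$ we use a cycle of three steps that slowly raises $p_k$ above $1$.

**Theorem 4.5.** *There is an absolute constant $\mu_0<1$ with the following property. If $\mu_0\le\mu\le1$, and $J\ge3$ is an integer with $J(1-\mu)\le10^{-4}$, then*

$$\sigma^*(\mathcal Q)\le\sigma_0(1-2^{-J})^{-2}.\tag{4.8}$$

*Proof.* Fix $\sigma<1$ larger than the right side of (4.8). It suffices to produce an ascent direction for $f(x)=x^{(1)}+\frac12(x^{(2)})^2$ by descent steps with $|\tau_k|\le\sigma$. Indeed, add a small positive multiple of $(x^{(1)})^2$ and keep the initial point and step lengths. By continuity, this gives a breakdown in $\mathcal Q$ for any prescribed larger $\sigma$.

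Write $g_k=(1,(-1)^k\cot\chi_k)$ with $0<\chi_k<\pi/2$, and define $p_k,q_k,y_k$ by (4.2). If $q_k>0$, then every $y_k>0$ corresponds to a positive step. From (2.1) and (2.2),

$$\begin{gathered}\tan\chi_{k+1}=\frac{q_k}{y_k}\tan\chi_k,\qquad\tau_k=\frac{p_k-y_k}{p_k+q_k},\qquad\rho_k=\mu-\lambda_1[1-\cos(\chi_k+\chi_{k+1})],\\p_{k+1}=\rho_kp_k+\sin^2\chi_{k+1},\qquad q_{k+1}=\cos^2\chi_{k+1}-\rho_ky_k.\end{gathered}\tag{4.9}$$

Let $\omega>0$ be a sufficiently small absolute constant, and put $\mu_0=1-\omega^5$. Note that $\lambda_1\le1/2$ and $0.495\le\nu\le1$. All implied constants below are absolute and independent of $\omega$.

*Stage 1.* Take $\chi_0=\pi/2-\omega$, so that $p_0=\cos^2\omega$ and $q_0=\sin^2\omega$. Uniformly for $y_0\in[1/2,2]$, the angle $\chi_1$ is of exact order $\omega$, and $\rho_0=\nu+O(\omega)$. So some $y_0=2/(3\nu)+O(\omega)$ gives $q_1=1/3$. Then $p_1=\nu+O(\omega)$ and $|\tau_0|<0.4$.

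*Stage 2.* Repeat the cycle $y=1/2,\ 1/3,\ 2/3$ until $p$ exceeds $1.02$ at the end of a cycle. Suppose that a cycle starts with

$$q_k=\tfrac13+O(\chi_k^2),\qquad0.49\le p_k\le1.02,\qquad\omega^{5/4}\le\chi_k\le\omega^{1/2}.\tag{4.10}$$

Then $1-\mu\le\chi_k^4$. Up to relative errors $O(\chi_k^2)$, the next three values of $q$ are $1/2,\ 2/3,\ 1/3$, and the next three angles are $2\chi_k/3,\ \chi_k,\ \chi_k$. By the last formula in (4.9), the errors in $q$ do not accumulate. Each step $j$ of the cycle satisfies

$$p_{j+1}-p_j=\chi_{j+1}^2-\tfrac12\lambda_1p_j(\chi_j+\chi_{j+1})^2+O(\chi_k^4).$$

Summing, and using $43\lambda_1p_k\le21.93$, we obtain

$$p_{k+3}-p_k=\frac{22-43\lambda_1p_k}9\chi_k^2+O(\chi_k^4)\ge\frac{\chi_k^2}{200},\qquad\chi_{k+3}=\chi_k(1+O(\chi_k^2)).\tag{4.11}$$

By the first relation, the sum of $\chi_k^2$ over the starting indices of completed cycles is at most $200$. By the second, $\chi_k$ therefore stays within constant factors of $\omega$. This maintains (4.10), and it shows that the stage ends after finitely many cycles, with $p=1.02+O(\omega^2)$. Substitution in (4.9) gives $|\tau_k|<0.47<\sigma_0$ throughout.

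*Stage 3.* Make $20J$ steps with $y=2/3$. Then make $J$ steps with $\tau_k=\sigma_0$, that is, with $y_k=p_k-\sigma_0r_k$. Finish with one step, numbered $T$, with $\tau_T=-\sigma$.

We check by induction that these steps are possible and that $p_k$ stays in $[1.01,1.03]$. In the first $20J$ steps, $q_k=1/3+O(\omega^2)$, so $|\tau_k|<0.3$ and $\tan\chi_{k+1}\le0.6\tan\chi_k$. In the next $J$ steps, Lemma 2.3 gives $r_k<2$. Hence

$$q_k<1,\qquad y_k\ge1.01-1/\mu\ge1/200,$$

and $\tan\chi_k$ grows by a factor of at most $200$ per step. Also $r_{k+1}=1+\rho_k\sigma_0r_k>1.4$, so $q_{k+1}>0$. In the final step $y_T>1$, so the angle decreases.

Since $200\cdot0.6^{20}<1/100$, all angles in the last $J+1$ steps are $O(\omega100^{-J})$. The total variation of $p$ in this stage is thus at most

$$1.03(21J+1)(1-\mu)+O(\omega^2)<0.003,$$

which closes the induction.

During the $J$ steps with $\tau_k=\sigma_0$, we have

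$$2-r_{k+1}=\tfrac12(2-r_k)+O(\omega^2100^{-J}).$$

Therefore $r_T\ge2(1-2^{-J})$. Also $\rho_T\ge\mu(1-2^{-J})$, and so

$$r_{T+1}\le1-2\mu\sigma(1-2^{-J})^2<0.\qquad\square$$

We can now collect the statements announced in the introduction.

**Theorem 4.6.** *Let $\lambda_1>0$, $\lambda_2\ge0$, and $\mu>1/2$.*

*(i) $\sigma^*(\mathcal S)=\sigma_0$.*

*(ii) $\sigma^*(\mathcal C)=\sigma_0$ if and only if $\mu\ge1$.*

*(iii) If $\mu\ge1$ and $\nu<2$, then $\sigma^*(\mathcal Q)=\sigma_0$. If $\mu>1$ and $\nu<2$, then for some $C=C(\lambda_1,\lambda_2)$ and all large $\kappa$,*

$$\frac{\lambda_1}{8\mu^2\kappa}\le\sigma^*(\mathcal C_\kappa)-\sigma_0\le\sigma^*(\{F_\kappa\})-\sigma_0\le\frac C\kappa.$$

*(iv) There are absolute constants $c>0$ and $\mu_1<1$ such that, for $\mu_1\le\mu<1$,*

$$\lambda_1e^{-850/(1-\mu)}\le\sigma^*(\mathcal C)-\sigma_0\le\sigma^*(\mathcal Q)-\sigma_0\le e^{-c/(1-\mu)}.$$

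*Proof.* Lemma 2.3 and Theorem 4.1 give (i). Theorems 3.1 and 4.4 give (iii) when $\mu>1$; when $\mu=1$, let $J\to\infty$ in Theorem 4.5. The equality in (ii) follows from (iii) if $\nu<2$, and from Theorem 4.1 if $\nu\ge2$. Its failure for $\mu<1$ is Theorem 3.4. For (iv), combine Theorem 3.4 with Theorem 4.5, taking $J=\lfloor10^{-4}/(1-\mu)\rfloor$. □

## 5. Conclusions

The descent bound of [8] is optimal for convex functions exactly when $2\lambda_1+\lambda_2\ge1$, under our standing assumptions $\lambda_1>0$ and $\mu>1/2$. For a convex combination of the FR and WYL formulas, the threshold is $1/(2(1+\lambda_1))$, even on strictly convex quadratics in two variables. Thus the constant $1/4$ for the WYL method cannot be raised, and every convex combination with positive WYL weight has a smaller range than FR. When $2\lambda_1+\lambda_2<1$, convexity gives a strictly larger range, but the gain vanishes faster than any power of $1-\mu$ as $\mu\uparrow1$.

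These results concern the worst steps that the SWP rule accepts, and a particular line search routine may avoid those steps. The constants in Theorem 4.6(iv) have not been optimized. The exact value of $\sigma^*(\mathcal C)$ for $\mu<1$, and that of $\sigma^*(\mathcal Q)$ for $\mu<1$ or $\nu\ge2$, are not determined here.
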